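# How Fast Can Concepts Be Learned from Ambiguous Examples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ambiguous example is a labelled finite set of instances. A hypothesis is compatible with it if it gives that label to at least one of them. We study the least expected probability of incompatibility that an unrestricted learner can guarantee from $m$ examples with at most $r$ possibilities each. The instance space is countable and the target belongs to a class of VC dimension $d$.

For complete examples the worst-case rate is $d/m$. We prove that it is $(d/m)\log(m/d)$ for every $r\ge2$, including unbounded $r$, and that one missing attribute per example suffices for the lower bound. We then sort all classes of finite VC dimension with at least three concepts into four combinatorial types. Until it reaches $\log m$, the cost of ambiguity is respectively constant, logarithmic in $r$, between linear and polynomial in $r$, or maximal already at $r=2$. When no concept need fit the data, the worst-case excess error is of order $\sqrt{d/m}$ for every $r$.

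**Keywords:** concept learning, ambiguity, Version Space, sample complexity, lower bounds.

## 1 Introduction

Bouthinon, Soldano & Ventos (2009) represent an incompletely observed example by the set of its *possibilities*, one of which is the true instance. A hypothesis is *compatible* with the example when it gives the observed label to some possibility. Their algorithm scores rules by the proportion of compatible examples, which they call *ambiguous accuracy*. It looks for a member of the Version Space, the set of hypotheses compatible with the whole sample. Their convergence result assumes that short tuples of attributes are sometimes visible, and it gives no rate.

We ask how fast the ambiguous accuracy on new examples can approach 1, and whether a learner can beat the Version Space. With complete examples it can. An arbitrary member of the Version Space guarantees an expected error of order $(d/m)\log(m/d)$, whereas a vote between three hypotheses learned independently guarantees $O(d/m)$ (Aden-Ali *et al.*, 2024).

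As an illustration of what ambiguity changes, suppose that a seed germinates when the temperature lies in an unknown interval. Some records do not say which of two greenhouses they come from, and we receive the five examples

$$\{1\}^+,\qquad \{1,-2\}^-,\qquad \{-2,2\}^+,\qquad \{2,-1\}^-,\qquad \{-1\}^+ .$$

Each of the intervals $[-2,0]$, $[-1,1]$ and $[0,2]$ fails on exactly one example, a different one each time. With complete examples, their majority vote would then be perfect. Here no Boolean function is perfect. Reading from the left, it must accept $1$, reject $-2$, accept $2$ and reject $-1$, which contradicts the last example.

Longer versions of this obstruction force the logarithm on every learner. Hence, in the worst case over classes, returning a member of the Version Space cannot be improved when $2\le r\le(m/d)^{O(1)}$. For larger $r$, adding random noise to that member restores the optimal rate (Theorem 1).

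Our main result, Theorem 2, says what happens for each class of finite VC dimension with at least three concepts. The structures in the table are defined in section 2, and the constants depend on the class.

| Type | Structure of the class | Order of the optimal error, $r\ge 2$ | Example |
|---|---|---|---|
| I | finite width | $1/m$ | thresholds |
| II | infinite width, finite crossing depth | $\min(\log r,\log m)/m$ | tests $x=a$ |
| III | infinite crossing depth, bounded double chains | between $\min(r,\log m)/m$ and $\min(r^{O(1)},\log m)/m$ | ancestors of a node in a hierarchy |
| IV | unbounded double chains | $(\log m)/m$ | intervals |

No single exponent serves for all classes of type III (Proposition 9). Theorem 3 treats data that no concept fits. All these results concern the number of examples, and we make no claim about running time.

## 2 Compatibility and ambiguous error

Let $X$ be a countable set of instances. A *hypothesis* is any function $h:X\to\{0,1\}$. A class $H$ is a set of hypotheses, called *concepts*, and $d\ge 1$ denotes its VC dimension. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The letter $C$ denotes universal constants. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless a subscript says otherwise.

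**Definition 1 (ambiguous error).** For $1\le r\le\infty$, an *$r$-example* is a pair $(e,b)$, where $e\subseteq X$ is finite, $1\le|e|\le r$ and $b\in\{0,1\}$. A hypothesis $h$ is *compatible* with it if $h(x)=b$ for some $x\in e$.

For a distribution $D$ on examples, $\operatorname{err}(h)$ is the probability that $h$ is incompatible with a random example. We call $D$ *realizable* if some *target* $c\in H$ has $\operatorname{err}(c)=0$. We put

$$R_H(m,r)=\inf_A\ \sup_D\ \mathbb E\,\operatorname{err}(A(S)).$$

Here $D$ ranges over realizable distributions on $r$-examples and $S\sim D^m$. The learner $A$ may be randomized and may return any hypothesis.

Nothing is assumed about the process that hides the true instance. This process may make the true instances impossible to classify, which is why we measure compatibility.

Our lower bounds also hold under the visibility assumption of Bouthinon *et al.* Indeed, we may move a mass $\tau$ of $D$ onto complete examples labelled by the target, so that every instance is sometimes fully visible. This changes the expected error of a learner by at most $(m+1)\tau$, and $\tau$ can be arbitrarily small.

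**Definition 2 (three structures).** Order hypotheses by generality: $h\le h'$ if $h(x)\le h'(x)$ for all $x$.

1. The *width* of $H$ is the supremum of the sizes of its antichains.
2. A *crossing tree* of depth $k$ is a complete binary tree of depth $k$, with an instance $a_v$ at each non-root node $v$ and a concept $c_w$ at each leaf $w$. We require $c_w(a_v)=1$ when $w$ is under $v$, and $c_w(a_v)=0$ when $w$ is under the sibling of $v$. A node counts as being under itself. The *crossing depth* $\operatorname{cd}(H)$ is the supremum of these depths, with $\operatorname{cd}(\emptyset)=-1$.
3. A *double chain* of length $L\ge 2$ consists of concepts $c_1,\dots,c_L$ and instances $x_j,y_j$ for $1\le j<L$, such that
$$c_i(x_j)=1\iff i\le j,\qquad\qquad c_i(y_j)=1\iff i>j .$$

The leaves of a crossing tree form an antichain. A double chain of length $2^k$ gives a crossing tree of depth $k$ by repeated bisection. So the four types in the table are exhaustive and disjoint. Moreover, $2L-2$ shattered instances give a double chain of length $L$. A class with no double chain of length $L$ therefore has $d<2L$.

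We use three published results. The *error set* of a concept is the set of examples incompatible with it. Since $t$ $r$-examples involve at most $rt$ instances, Sauer's lemma shows that the error sets have at most $(\mathrm e(1+rt/d))^d$ traces on them. In particular their VC dimension on $r$-examples is at most $Cd\log(2r)$. This counting is that of Sabato & Tishby (2012).

**(F1)** (Blumer *et al.*, 1989, after integrating the tail bound.) Suppose that a family of sets has at most $\Pi$ traces on any $2n$ points. The supremum of the masses of its members missed by $n$ independent points has expectation at most $C\log(2\Pi)/n$. For error sets restricted to $r$-examples, with $r<\infty$, this is at most

$$C\,\frac dn\,\log\Big(2+\frac{rn}{d}\Big).\tag{1}$$

**(F2)** (Aden-Ali *et al.*, 2024, section 2.) Suppose that a fixed rule returns a function consistent with its sample, from a class of VC dimension $v$ containing the target. Run it on two independent samples of size $n$. The expected mass of the points on which both outputs err is at most $Cv/n$. We apply this to the indicators of error sets, the target being the zero function on the support of $D$.

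**(F3)** (Li, Long & Srinivasan, 2001.) Let $0<\alpha,\nu,\delta\le\frac12$ and $n\ge C(v\log\frac1\nu+\log\frac1\delta)/(\alpha^2\nu)$. With probability at least $1-\delta$, every member of a family of VC dimension $v$ has a mass $\ell$ and an empirical mass $\hat\ell$ on $n$ points such that $|\ell-\hat\ell|\le\alpha(\ell+\hat\ell+\nu)$.

We also need two standard estimates.

**Proposition 1.** *Draw $n$ independent examples from any distribution.*

*(a) Let $\hat g$ have the fewest incompatibilities in a fixed finite list $\Lambda$ of hypotheses. Then $\mathbb E\operatorname{err}(\hat g)\le2\min_{g\in\Lambda}\operatorname{err}(g)+2\ln|\Lambda|/n$.*

*(b) In a fixed chain of hypotheses, the supremum of the errors of the members compatible with the sample has expectation at most $2/n$. The supremum of the empty set is taken to be $0$.*

*Proof.* (a) Let $N_g$ count the incompatibilities of $g$, and let $\lambda=1-1/\mathrm e>\frac12$. Then $\mathbb E\exp(\lambda n\operatorname{err}(g)-N_g)\le1$. By Jensen's inequality, $\mathbb E\max_g(\lambda n\operatorname{err}(g)-N_g)\le\ln|\Lambda|$. Finally, $\mathbb EN_{\hat g}\le n\min_g\operatorname{err}(g)$.

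(b) Fix a label. The error sets restricted to that label are nested. The intersection of those of mass greater than $\varepsilon$ has mass at least $\varepsilon$, because the space of examples is countable. So the probability that one of them is missed is at most $(1-\varepsilon)^n$. Integrate over $\varepsilon$ and add the two labels. ∎

## 3 Deadlocks between ambiguous examples

All our main lower bounds come from the following abstraction of the greenhouse example.

**Definition 3 (deadlock).** Let $N\ge2$. An *$(N,M)$-deadlock* of $H$ is a set $Z$ of $M$ examples, among them distinct examples $z_0,z_1,\dots,z_N$, such that:

- no hypothesis is compatible with all of $Z$;
- for each $j\in[N]$, some concept is compatible with $Z\setminus\{z_j\}$.

A learner must sacrifice one example of a deadlock, and it pays unless it picks the one that never occurs. Finding that one is a coupon collector's problem.

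Let $H^s$ be the class on $X\times[s]$ obtained by choosing a concept of $H$ separately on each copy of $X$. Its VC dimension is $sd$.

**Proposition 2.** *If $H$ has an $(N,M)$-deadlock of $r$-examples, then*

$$R_{H^s}(m,r)\ge\frac16\min\Big(\frac1M,\frac{s\ln N}{2m}\Big).$$

*Only copies of the examples of the deadlock are used. In particular, let $1\le k_0\le\infty$, and suppose that there is such a deadlock with $N=2^k$ and $M\le8^k$ for every integer $1\le k\le k_0$. Then for $m\ge2s$,*

$$R_{H^s}(m,r)\gtrsim\frac sm\min\Big(k_0,\log\frac ms\Big).\tag{2}$$

*Proof.* Let $u=\min(1/(sM),\ln N/(2m))\le\frac13$. In each copy, independently, draw $j$ uniformly from $[N]$. Give mass $0$ to $z_j$, mass $1/s-(M-2)u\ge u$ to $z_0$, and mass $u$ to every other example of $Z$. The resulting distribution is realizable.

Fix a copy. Let $U$ be the set of $i\in[N]$ such that $z_i$ does not occur in the sample in that copy. All values $j\in U$ give the sample the same likelihood, and the others give it likelihood zero. So, given the sample and the output, $j$ is uniform on $U$.

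Take the first example of $Z$ with which the output is incompatible in this copy. It has mass at least $u$ unless it is $z_j$. The copy therefore contributes at least $\frac u2\Pr[|U|\ge2]$ to the expected error.

Put $Y=|U|-1$. We have

$$\mathbb EY=(N-1)(1-u)^m\ge(N-1)\mathrm e^{-2um}\ge\tfrac12 .$$

Since $1-2u\le(1-u)^2$, we also have $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2$. Hence $\Pr[Y\ge1]\ge(\mathbb EY)^2/\mathbb EY^2\ge\frac13$. Summing over the copies gives $su/6$.

For (2), take $k=\min(\lfloor k_0\rfloor,\max(1,\lfloor\frac14\log\frac ms\rfloor))$. Then $1/M\ge\min(\frac18,(s/m)^{3/4})\gtrsim\frac sm\log\frac ms$. ∎

A *star* of size $N$ consists of concepts $c_1,\dots,c_N$, instances $x_1,\dots,x_N$ and a label $b$, such that $c_i(x_j)=b$ exactly when $i=j$. Stars, crossing trees and double chains all give deadlocks, with fewer and fewer possibilities per example.

**Proposition 3.**

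*(a) A star of size $N\ge 2$ gives an $(N,N+1)$-deadlock of $N$-examples.*

*(b) A crossing tree of depth $k\ge1$ gives a $(2^k,M)$-deadlock of $(k+1)$-examples, with $M\le3\cdot2^k$.*

*(c) A double chain of length $L$ gives an $(L,2L-1)$-deadlock of $2$-examples.*

*Proof.* (a) Take $z_0=(\{x_1,\dots,x_N\},b)$ and $z_j=(\{x_j\},1-b)$.

(b) Let $A(v)$ be the set of instances at the non-root nodes on the path to $v$, including $v$. Let $B(v)$ be the set of instances at their siblings. For each internal node $v$, with children $v0$ and $v1$, take the examples

$$(A(v)\cup\{a_{v0},a_{v1}\},0)\qquad\text{and}\qquad(B(v)\cup\{a_{v0},a_{v1}\},1).$$

For each leaf $w$, take $z_w=(B(w),1)$.

If $w$ is under the internal node $v$, then $c_w$ takes both values on $\{a_{v0},a_{v1}\}$. If $w$ is not under a node $v$, consider the place where their paths separate. There $c_w$ takes the value $0$ in $A(v)$ and the value $1$ in $B(v)$. Thus $c_w$ is compatible with every example except $z_w$.

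Now let $h$ be compatible with the examples of the internal nodes. If $h=1$ on $A(v)$ and $h=0$ on $B(v)$, then $h(a_{v0})\ne h(a_{v1})$. So the same property holds at a child of $v$. It holds vacuously at the root, hence at some leaf $w$, and $h$ is incompatible with $z_w$.

(c) Take the negative examples $\{x_j,y_j\}$, with which every $c_i$ is compatible. Take also the positive examples $z_j=\{x_{j-1},y_j\}$ for $j\in[L]$, omitting the undefined $x_0$ and $y_L$. The concept $c_i$ is incompatible with $z_j$ exactly when $i=j$. A hypothesis compatible with everything would satisfy $h(y_1)=1$, $h(x_1)=0$, $h(y_2)=1$, and so on until $h(x_{L-1})=0$. This contradicts $z_L$. ∎

To find stars we use a routine Ramsey argument, of the kind studied by Balogh & Bollobás (2005).

**Proposition 4.** *If $H$ has infinite width, then for every $N\ge 2$ it has a star of size $N$ or a double chain of length $N$.*

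*Proof.* Take a large ordered antichain. For $i<j$, choose $x_{ij}$ with $c_i(x_{ij})=1$ and $c_j(x_{ij})=0$, and choose $y_{ij}$ with the opposite values. By Ramsey's theorem for triples, we can pass to a subsequence $c_0,\dots,c_{N+1}$ in which $c_l(x_{ij})$ equals a constant $\alpha$ for $l<i$, a constant $\mu$ for $i<l<j$, and a constant $\beta$ for $l>j$. We can require the same of the $y_{ij}$, with other constants.

Consider the values of $c_1,\dots,c_N$. If $\mu=1$, the instances $x_{0j}$ have the patterns $1\cdots1\,0\,\beta\cdots\beta$. If $\mu=0$, the instances $x_{i,N+1}$ have the patterns $\alpha\cdots\alpha\,1\,0\cdots0$. In each case we obtain either a star or all the instances $x_j$ of a double chain. Symmetrically, the $y_{ij}$ give either a star or all the instances $y_j$. ∎

## 4 Learning from ambiguous examples

### 4.1 Very ambiguous examples

An example with many possibilities is easy to satisfy by chance. Let $h^\eta$ be obtained from $h$ by flipping each value independently with probability $\eta$.

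**Proposition 5.** *For $0<\eta\le\frac12$, the expected error of $h^\eta$ is at most $\eta$ plus the mass of the examples that are incompatible with $h$ and have at most $\eta^{-2}$ possibilities.*

*Proof.* An example compatible with $h$ has a correctly labelled possibility, which is flipped with probability $\eta$. An example with more than $\eta^{-2}$ possibilities is incompatible with $h^\eta$ with probability at most $(1-\eta)^{\eta^{-2}}\le\mathrm e^{-1/\eta}\le\eta$. ∎

### 4.2 Classes of finite crossing depth

For $G\subseteq H$, write $G[x,y]=\{c\in G:c(x)=1,\ c(y)=0\}$. We order the instances so that a concept which is not increasing lies in a simpler class.

**Proposition 6.** *If $0\le\operatorname{cd}(G)<\infty$, there is a linear order $\prec_G$ on $X$ with the following property. Whenever $x\prec_Gy$, the class $G[x,y]$ is covered by at most two subclasses of $G$ of smaller crossing depth.*

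*Proof.* Draw an arc $x\to y$ when $\operatorname{cd}(G[x,y])<\operatorname{cd}(G)$. Any two distinct instances are joined in at least one direction. Otherwise, crossing trees for $G[x,y]$ and $G[y,x]$ would combine into one of depth $\operatorname{cd}(G)+1$.

In a finite tournament, a vertex of maximum out-degree reaches every other vertex in at most two steps (Landau, 1953). Put such a vertex first and repeat on the others. This orders any finite subset of $X$ so that each instance reaches all later ones in at most two steps. König's lemma gives such an order on all of $X$. Finally, if $x\to w\to y$, then $G[x,y]\subseteq G[x,w]\cup G[w,y]$. ∎

**Proposition 7.** *If $\operatorname{cd}(H)=k<\infty$ and $2\le r<\infty$, then $R_H(m,r)\lesssim(k+1)^2\log r/m$.*

*Proof.* Fix the orders and covers of Proposition 6 for all nonempty subclasses. Split the sample into $k+2$ blocks of size $n=\lfloor m/(k+2)\rfloor$. The claim is trivial if $n=0$.

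Start with $\mathcal G_0=\{H\}$ and an empty list $\Lambda$. For $i=0,\dots,k$, treat each nonempty $G\in\mathcal G_i$ as follows. If the indicator of some final segment of $\prec_G$ is compatible with block $i$, add one such indicator to $\Lambda$.

Otherwise the block contains a positive example, since the empty segment fails. Choose a positive example $e$ whose maximum $a$ is smallest. The segment $\{x:x\succeq_Ga\}$ is compatible with all positive examples of the block, so it contains the whole of some negative example $e'$. For every pair of distinct $x\in e$ and $y\in e'$ we have $x\prec_Gy$, and we add the classes covering $G[x,y]$ to $\mathcal G_{i+1}$. If $G$ contains the target, then so does one of these at most $2r^2$ classes, because the target is compatible with $e$ and $e'$.

Follow a branch of classes containing the target. The crossing depth decreases along it and stays nonnegative, so the branch adds a hypothesis to $\Lambda$ by step $k$. Its class at step $i$ depends only on earlier blocks, and final segments form a chain. By Proposition 1(b), summed over the steps, this hypothesis has expected error at most $2(k+1)/n$.

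Since $|\Lambda|\le(2r^2)^{k+1}$, we conclude by applying Proposition 1(a) to the last block. ∎

### 4.3 Classes without long double chains

We now drop the bound on the crossing depth. The learner will try many biased votes. If they are all refuted, the refutations assemble into a double chain.

**Proposition 8.** *If $H$ has no double chain of length $L$ and $2\le r<\infty$, then $R_H(m,r)\le r^{CL^2}/m$.*

*Proof.* Put

$$K=4(8r^2)^L,\qquad T=2K(K^2+1)^{L-1}+1,\qquad n=\Big\lfloor\frac m{K^2+T+1}\Big\rfloor .$$

We may assume $n\ge1$. Split the sample into blocks of size $n$ and reserve the last one.

We build concepts $c_{t,i}$ indexed by $[K]\times[K]$, and call $t$ the *round*. For a set $U$ of indices and a label $b$, define the vote $h_{U,b}$ by

$$h_{U,b}(x)=b\iff\text{more than }|U|/(2r)\text{ members of }U\text{ take the value }b\text{ at }x .$$

A union bound over the possibilities gives the following property.

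$(*)$ *If an $r$-example of label $b$ is incompatible with $h_{U,b}$, it is incompatible with at least half of the members of $U$.*

Algorithm 1 maintains a set $Q$ of labelled instances. A *witness* for $(U,b)$ is a pair $(x,1-b)\in Q$ with $h_{U,b}(x)=b$. The algorithm receives a sequence of advice symbols in $[r]$.

**Algorithm 1**

```
Q ← ∅
for t = 1, ..., K do
    for i = 1, ..., K do
        c[t,i] ← a concept that agrees with Q and is
                 compatible with a fresh block
    while some (U,b), with U ⊆ [t]×[K] and |U| > 2K, has no witness do
        read a fresh block                             /* a test */
        if h[U,b] is compatible with all its examples of label 1−b then
            return h[U,b]
        (e,1−b) ← the first of them incompatible with h[U,b]
        x ← the possibility of e named by the next advice symbol
        add (x,1−b) to Q                  /* a witness for (U,b) */
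fail
```

All choices follow fixed rules. In particular, $c_{t,i}$ is a fixed function of $Q$ and its block. A run fails if an instruction cannot be carried out.

*There are at most $T$ tests.* The *pattern* of an instance is the vector of values given to it by the concepts built so far. The patterns shatter no $L$ indices, since that would give a double chain of length $L$. By Sauer's lemma there are at most $(K^2+1)^{L-1}$ patterns.

Whether a labelled instance is a witness depends only on its pattern and label. So, within a round, each unsuccessful test adds a combination of pattern and label that was absent from $Q$. This proves the bound, whatever the advice.

The learner runs Algorithm 1 on the same blocks with each of the $r^T$ advice sequences. It selects among the returned hypotheses with the last block. One of these runs is *truthful*: its advice always names the first $x\in e$ at which the target equals $1-b$. In that run the target agrees with $Q$, so every instruction can be carried out.

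*The truthful run returns a hypothesis.* Suppose that it completes all $K$ rounds. We build a double chain by going backwards through the rounds. Start from $U_0=[K]\times[K]$, and suppose that $1\le j<L$ and $|U_{j-1}|\ge K^2(8r^2)^{1-j}$. In particular $|U_{j-1}|\ge32r^2K$.

Let $t_j$ be the latest round occurring in $U_{j-1}$, and let $g_j$ be a member of $U_{j-1}$ from that round. Remove all members of round $t_j$ from $U_{j-1}$, and call the result $V$. Then $|V|\ge|U_{j-1}|/2>2K$. Let $Q_j$ be the value of $Q$ at the end of round $t_j-1$.

- The set $Q_j$ contains a witness $(y_j,0)$ for $(V,1)$. Let $V'$ consist of the members of $V$ that equal $1$ at $y_j$. Then $|V'|>|V|/(2r)>2K$.
- The set $Q_j$ therefore also contains a witness $(x_j,1)$ for $(V',0)$. Let $U_j$ consist of the members of $V'$ that equal $0$ at $x_j$. Then $|U_j|\ge|U_{j-1}|/(8r^2)$, and the induction continues.

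Finally choose any $g_L$ in $U_{L-1}$.

For $i\le j$, the concept $g_i$ was built in round $t_j$ or later. It agrees with $Q_j$, so $g_i(x_j)=1$ and $g_i(y_j)=0$. For $i>j$, it belongs to $U_j$, so $g_i(x_j)=0$ and $g_i(y_j)=1$. This is a double chain of length $L$, a contradiction.

*The returned hypothesis is accurate.* Let $h_{U,b}$ be the output of the truthful run. Each tested hypothesis is determined before its test block is read. If its error on the tested label is $\varepsilon$, it passes with probability $(1-\varepsilon)^n$, and $\varepsilon(1-\varepsilon)^n\le1/n$. So the expected error of the output on label $1-b$ is at most $T/n$.

By $(*)$, an error on label $b$ is shared by more than $K$ members of $U$, hence by two from the same round. Given the past, the concepts of a round come from one rule applied to independent blocks. By (F2), summed over all rounds and pairs, the expected error on label $b$ is at most $CK^3d\log(2r)/n$.

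Proposition 1(a) now gives

$$R_H(m,r)\lesssim\frac{T+K^3d\log(2r)+T\log r}{n}.$$

Since $d<2L$ and $K\le r^{5L+2}$, the result follows. ∎

## 5 Convergence

### 5.1 The worst case

**Theorem 1.** *Let $d\ge1$, $m\ge2d$ and $2\le r\le\infty$. Over classes $H$ of VC dimension $d$,*

$$\sup_HR_H(m,r)\asymp\frac dm\log\frac md .$$

*The lower bound holds for a class, depending on $m$ and $d$, on $O(\log m)$ Boolean attributes, with at most one missing attribute per example. The upper bound is attained by $h^{d/m}$, for any member $h$ of the Version Space.*

*Proof.* For the upper bound, apply Proposition 5 with $\eta=d/m$. Then apply (1) to the error sets restricted to examples with at most $(m/d)^2$ possibilities.

For the lower bound, let $H_0$ be a double chain of length $L=2^k$ on its own $2L-2$ instances, with $k=\max(1,\lfloor\frac14\log\frac md\rfloor)$. Its VC dimension is $1$, because complementing the values at the $y_j$ turns it into a chain. So $H_0^d$ has VC dimension $d$. Proposition 3(c) and the computation in Proposition 2 give the bound.

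Every example used is a vertex or an edge of one of the $d$ paths $y_1,x_1,y_2,x_2,\dots,y_{L-1},x_{L-1}$. Lay these paths one after another along a Gray code of the cube of dimension $\lceil\log(2dL)\rceil$, and let all concepts vanish on the unused vertices. An edge of the cube is an example with one missing attribute. ∎

By (1), the noise is unnecessary when $r\le(m/d)^{O(1)}$. For larger $r$ the learner may have to leave $H$, as a variant of a construction of Cohen *et al.* (2024) shows. The instances are triples $(l,b,u)$ with $l\in[2m]$, $b\in\{0,1\}$ and $u\in\{0,1\}^{2m}$. For $w\in\{0,1\}^{2m}$, let $c_w$ accept exactly the triples $(l,w_l,w)$. These concepts are disjoint, so $d=1$.

Draw $w$ uniformly, and present the positive examples $(l,w_l,?)$ with $l$ uniform and $u$ missing. The concept $c_{w'}$ is compatible with such an example only if $w'_l=w_l$. At least half of the bits of $w$ are unseen, so every learner that returns a member of $H$ has expected error at least $\frac14$.

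### 5.2 The four types of classes

**Theorem 2.** *Let $H$ have finite VC dimension and at least three concepts. The following bounds hold for all $m\ge2$ and $2\le r\le\infty$, with constants depending only on $H$.*

*(I) If $H$ has finite width, then $R_H(m,r)\asymp_H1/m$.*

*(II) If $H$ has infinite width and finite crossing depth, then $R_H(m,r)\asymp_H\min(\log r,\log m)/m$.*

*(III) If $H$ has infinite crossing depth and no double chain of length $L$, then*

$$\frac{\min(r,\log m)}m\ \lesssim_H\ R_H(m,r)\ \lesssim_H\ \frac{\min(r^{CL^2},\log m)}m .$$

*(IV) If $H$ has double chains of every length, then $R_H(m,r)\asymp_H(\log m)/m$.*

*Proof.* Theorem 1 gives $R_H(m,r)\lesssim_H(\log m)/m$ in all cases. The other upper bounds in (II) and (III) are Propositions 7 and 8. In (I), Dilworth's theorem covers $H$ by finitely many chains. Proposition 1(b) then bounds the expected error of any member of the Version Space by $O_H(1/m)$.

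For the lower bound in (I), note that three concepts cannot be pairwise complementary. So two of them agree at some $x$ and differ at some $x'$. Choose the target at random between these two, and use complete examples, with mass $1/(2m)$ on $x'$ and the rest on $x$. The instance $x'$ is unseen with probability at least $\frac12$, so the expected error is at least $1/(8m)$.

The other lower bounds follow from (2) with $s=1$.

- In (II), double chains have bounded length, so Proposition 4 gives stars of every size. Use Proposition 3(a) with $k_0=\lfloor\log r\rfloor$.
- In (III), use Proposition 3(b) with $k_0=r-1$.
- In (IV), use Proposition 3(c) with $k_0=\infty$. ∎

Two exact criteria follow for these classes. For a fixed finite $r\ge2$, the rate is $1/m$ if double chains have bounded length, and $(\log m)/m$ otherwise. For $r=\infty$, it is $1/m$ if the width is finite, and $(\log m)/m$ otherwise.

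A finite class is always of type I. The classification therefore concerns attributes with infinitely many values, and each type occurs with a single such attribute.

- Thresholds on $\mathbb Z$ form a chain, so they are of type I.
- The tests $x=a$ on an infinite domain form an antichain. Each $H[x,y]$ has at most one member, so they are of type II.
- On the nodes of an infinite binary hierarchy, let $c_w$ accept $w$ and its ancestors. The hierarchy itself gives crossing trees of every depth. The sets of concepts accepting two given instances are nested or disjoint, which excludes a double chain of length $3$. This class is of type III.
- Intervals of $\mathbb Z$ are of type IV: take $c_i=[i-L,i-1]$, $x_j=j-L$ and $y_j=j$.

The exponent in type III has to grow with $L$.

**Proposition 9.** *For every $k\ge1$ there is a class of type III, with no double chain of length $4k+3$, such that $R_H(m,r)\gtrsim_k\min(r^k,\log m)/m$ for all $m,r\ge2$.*

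*Proof.* For each integer $q\ge2$, take a separate complete binary tree of depth $q^k-1$. The concepts are the leaves of these trees. We describe an instance by the set of concepts that accept it, and write $\langle v\rangle$ for the set of leaves under $v$.

For $0\le l<k$, the instances of *level* $l$ in the $q$-th tree are the sets $\langle u\rangle\setminus\langle v\rangle$, where the depth of $u$ is a multiple of $q^l$ and $v$ lies $q^l$ steps below $u$. Level $0$ contains $\langle v\rangle$ for every non-root node $v$, so the crossing depth is infinite.

*Deadlocks.* Expand the depth of a node $v$ in base $q$, and cut the path from the root accordingly, longest pieces first. This gives a set $P(v)$ of at most $k(q-1)$ instances which partition the leaves of that tree outside $\langle v\rangle$. For $1\le t<q^k$, take:

- the positive examples $P(v)\cup\{\langle v0\rangle,\langle v1\rangle\}$, for $v$ of depth less than $t$;
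- the negative examples $\{\langle v\rangle,x\}$, for $v$ of depth between $1$ and $t$ and $x\in P(v)$;
- the positive examples $z_v=P(v)$, for $v$ of depth $t$.

A leaf under a node $v$ of depth $t$ is incompatible only with $z_v$. Suppose that $h$ is compatible with the first two kinds of examples and vanishes on $P(v)$, where $v$ has depth less than $t$. Then $h$ accepts $\langle v'\rangle$ for some child $v'$, and so it vanishes on $P(v')$. Starting from the root, we reach some $z_v$ incompatible with $h$.

This is a $(2^t,M)$-deadlock with $M\le2^{t+1}(t+1)\le8^t$. For $4k\le r<\infty$, take $q=\lfloor r/(2k)\rfloor$ and apply (2) with $k_0=q^k-1$. The remaining values of $r$ are covered by Proposition 3(b) and (2).

*No long double chain.* Suppose that $c_1,\dots,c_{4k+3}$ is a double chain. The instances $x_{4k+2}$ and $y_1$ show that it lies in one tree.

Consider three instances of the same level whose traces on these concepts are nonempty and strictly nested. They cannot all have the same $u$. The corresponding sets $\langle v\rangle$ would be pairwise disjoint, and three such sets cannot have strictly nested traces.

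So two of them have the form $\langle u\rangle\setminus\langle v\rangle$ and $\langle u'\rangle\setminus\langle v'\rangle$ with $u\ne u'$. As they intersect, we may assume that $u'$ is strictly under $u$, and then $u'$ is not under $v$. Also, $u'$ is at least as deep as $v$. Thus $\langle u'\rangle$ lies between the two instances in the inclusion order.

Among any $2k+1$ instances, three have the same level. Applying this to $x_{2k+2},\dots,x_{4k+2}$ gives a subtree containing $c_1$ and $c_{2k+2}$ but not $c_{4k+3}$. Applying it to $y_1,\dots,y_{2k+1}$ gives a subtree containing $c_{2k+2}$ and $c_{4k+3}$ but not $c_1$. This is impossible, since subtrees are nested or disjoint. ∎

### 5.3 Data that no concept fits

Without realizability, uniform convergence bounds the excess error of maximizing the ambiguous accuracy by $C\sqrt{d\log(2r)/m}$. Choosing the noise rate from the data removes the logarithm.

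**Theorem 3.** *Let $H$ have VC dimension $d$, and let $m\ge d\ge1$. There is a randomized learner whose output $\hat h$ satisfies, for every distribution on $\infty$-examples,*

$$\mathbb E\operatorname{err}(\hat h)\le\inf_{c\in H}\operatorname{err}(c)+C\sqrt{d/m}.$$

This order is optimal already for complete examples (Anthony & Bartlett, 1999, chapter 5).

*Proof.* Let $\gamma=\sqrt{d/m}$, which we may assume smaller than a suitable constant, and let $J=\lceil\log(1/\gamma)\rceil$. *Layer* $j$ consists of the examples with $4^{j-1}<|e|\le4^j$. Complete examples go in layer $1$. Let $\ell_j(c)$ and $\hat\ell_j(c)$ be the true and empirical masses of the errors of $c$ in layer $j$.

Choose $(\hat c,k)\in H\times[J]$ minimizing

$$F(c,k)=2^{-k}+\sum_{j\le k}\hat\ell_j(c),$$

and return $\hat c^{\,\eta}$ with $\eta=2^{-k}$. Put $\Delta=\sum_{j\le k}(\ell_j(\hat c)-\hat\ell_j(\hat c))$. By Proposition 5 and minimality, for every $c\in H$,

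$$\mathbb E\operatorname{err}(\hat h)\le\mathbb EF(\hat c,k)+\mathbb E\Delta\le\mathbb EF(c,J)+\mathbb E\Delta\le\operatorname{err}(c)+\gamma+\mathbb E\Delta .$$

It remains to bound $\mathbb E\Delta$. Comparing $(\hat c,k)$ with $(\hat c,j-1)$ shows that $\hat\ell_j(\hat c)\le2^{1-j}$ for $2\le j\le k$. This is also true for $j=1$.

Fix $0\le t\le\gamma^{-1/2}$. The error sets in layer $j$ have VC dimension at most $Cdj$. Apply (F3) to them with

$$\nu=2^{-j},\qquad\delta=2^{-j}\mathrm e^{-t},\qquad\alpha_j=Cj2^{j/2}\gamma\sqrt{1+t}.$$

For $j\le J$ we have $\alpha_j\lesssim J\gamma^{1/4}$, so $\alpha_j\le\frac12$ when $\gamma$ is small. With probability at least $1-\mathrm e^{-t}$, for all $j\le k$,

$$\ell_j(\hat c)-\hat\ell_j(\hat c)\le2\alpha_j\big(2\hat\ell_j(\hat c)+2^{-j}\big)\le10\,\alpha_j2^{-j}.$$

Since $\sum_jj2^{-j/2}$ converges, $\Delta\lesssim\gamma\sqrt{1+t}$ on this event. Integrating over $t$ and using $\Delta\le1$ gives $\mathbb E\Delta\lesssim\gamma+\exp(-\gamma^{-1/2})\lesssim\gamma$. ∎

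## 6 Related work

The compatibility relation is that of Bouthinon *et al.* (2009), who build on Hirsh (1994). The same criterion appears as consistency with masked observations in Michael (2010), and as an optimistic loss in Hüllermeier (2014). To our knowledge, the best general bounds previously available for it were the upper bound (1), which grows with $r$, and the lower bound of order $d/m$ inherited from complete examples.

In multiple-instance learning (Sabato & Tishby, 2012) and strategic classification (Cohen *et al.*, 2024), a negative example requires *all* its instances to be rejected. The VC dimension of the loss class can then be of order $d\log r$, and adding noise is harmful. In adversarially robust learning both labels are universal requirements, and Montasser, Hanneke & Srebro (2019) show that leaving $H$ removes the dependence on the size of the sets. Hanneke *et al.* (2026) study sets of correct labels attached to a known instance. Our deadlocks rely instead on overlaps between sets of instances.

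For complete examples, the rate $d/m$ is due to Haussler, Littlestone & Warmuth (1994) in expectation and to Hanneke (2016) with high probability. Coupon collecting is the usual source of logarithmic lower bounds for learners confined to $H$; see Bousquet *et al.* (2020). Proposition 2 borrows this idea. The difference is that a deadlock constrains every Boolean function.

Crossing depth is an analogue, for pairs of instances, of the dimension of Littlestone (1988). Enumerating advice sequences recalls the experts of Ben-David, Pál & Shalev-Shwartz (2009). The statistical step of Proposition 8 rests on the lemma of Aden-Ali *et al.* (2024).

## 7 Perspectives and Conclusion

With two possibilities per example, the worst-case guarantee of the Version Space is already the best possible up to a constant factor. With arbitrarily many possibilities, a little noise preserves that guarantee. For a given class, width, crossing depth and double chains decide when a better rate is available.

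Type III is not completely resolved. Its rate in $m$ is determined for every fixed $r$. However, the largest exponent of $r$ among classes with no double chain of length $L$ is only located between $\lfloor(L-3)/4\rfloor$ and $O(L^2)$. It also remains to find which of our upper bounds can be attained efficiently, or with short DNF hypotheses.
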